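# Hub Cover and Hub Center Problems in the Plane: The Role of the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uncapacitated single allocation hub covering and $p$-hub center problems for $n$ points in a normed plane. For every fixed discount factor $0<\alpha<1$, both can be solved exactly with $n^{O(\log 2\Delta)}$ operations, where $\Delta$ is the ratio of the largest to the smallest distance. For Euclidean instances with polynomially bounded integer coordinates this gives time $n^{O(\log n)}$, and the order of the exponent is optimal under the Exponential Time Hypothesis. On the same class of instances, allocating the nodes to prescribed hubs is NP-hard, and so are both full problems when $\alpha=1$. For Euclidean instances with unrestricted binary coordinates, hub covering is APX-hard for every fixed rational $0<\alpha<1$.

*Key words:* hub location, hub covering, discount factor, quasi-polynomial algorithms, computational complexity

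## 1 Introduction

In a hub-and-spoke network every node is allocated to one hub, and travel between hubs is discounted by a factor $\alpha$. The *hub covering problem* (HCoP) asks for the fewest hubs that keep all trips within a bound $\beta$. The *uncapacitated single allocation $p$-hub center problem* (USApHCP) asks for the best bound attainable with $p$ hubs.

Both models go back to Campbell [1] in 1994. In 2000, Kara and Tansel [12] proved that USApHCP is NP-hard. Ernst et al. [5] introduced the radius formulation and showed that even the allocation to given hubs is NP-hard. Campbell, Lowe and Zhang [2] identified polynomial cases of this allocation problem. Hamacher and Meyer [8] solved USApHCP by binary search over HCoP. More recently, Jaehn and Jost [11] studied the approximability of hub covering on general networks.

The AP benchmark used in [8] consists of points in the plane, with $\alpha=0.75$. Euclidean structure has been used to improve integer programs for hub location [16], but the following question seems not to have been asked: *is hub covering still hard for planar data and a fixed discount factor strictly between 0 and 1?* For $\alpha=0$ it is the NP-hard domination problem in unit disk graphs [3], so one would expect the answer to be yes.

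We show instead that the problem can be solved in quasi-polynomial time when the coordinates are moderate. Call a family of instances *small* if the coordinates are integers bounded by a fixed polynomial in $n$. A problem is *strongly NP-hard* if it is NP-hard on such a family. The table gives the results for Euclidean distances and fixed rational $\alpha$. ETH denotes the Exponential Time Hypothesis [10].

| Discount | Setting | Complexity | Source |
|---|---|---|---|
| $\alpha=0$ | plane, small | NP-hard | [3] |
| $0<\alpha<1$ | plane, small | time $n^{O(\log n)}$; not $n^{o(\log n)}$ under ETH | Theorems 3, 7 |
| $\alpha=1$ | plane, small | HCoP is NP-hard to approximate within $n^{1-\vartheta}$, for any $\vartheta>0$ | Theorem 10 |
| $0<\alpha<1$ | plane, small, hubs prescribed | NP-hard | Theorem 8 |
| $0<\alpha<1$ | plane, binary coordinates | HCoP is APX-hard | Theorem 8 |
| $0<\alpha<1$ | $\mathbb R^3$, small | NP-hard | Proposition 6 |

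The second and fourth rows deserve comparison. Unless all of NP can be solved in quasi-polynomial time, selecting *and* allocating is easier than allocating alone.

The reason is that the radius available to a hub is $\alpha$ times its distance from the boundary of a certain convex set. Disks of this kind behave like disks of constant radius in the hyperbolic plane. The closest earlier work is therefore that of Kisfaludi-Bak [13], who gave $n^{O(\log n)}$ algorithms for hyperbolic disk graphs and a matching lower bound for independent set. Our ray separators and our layout of a grid follow his ideas. His algorithms do not apply here, since the convex set is unknown and a diameter constraint couples its opposite sides. Indeed, Theorem 8 shows that under ETH no $n^{O(\log n)}$ bound holds for unrestricted coordinates. We handle the diameter constraint by rotating calipers, a device also used in the dynamic program of Picarella et al. [17].

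Section 2 gives the definitions and a geometric formulation. Section 3 proves the structural property on which the algorithm of Section 4 rests. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Model formulations

Let $V\subset\mathbb R^2$ consist of $n\ge2$ distinct nodes, and let $c_{ij}=\|i-j\|$ for a fixed norm. After a linear change of coordinates (an Auerbach basis) we may assume $\|x\|_\infty\le\|x\|\le\|x\|_1$. Closed balls are written $B(x,r)$. The *spread* $\Delta$ is the ratio of the largest to the smallest distance between distinct nodes. The factor $\alpha\in[0,1]$ is fixed, and constants in $O(\cdot)$ may depend on it. In statements about bit complexity it is rational.

### 2.1 Solutions and radii

A *solution* is a hub set $\mathcal H\subseteq V$ with an allocation of each node to one hub, where hubs are allocated to themselves. If $i,j$ are allocated to $k,m$, the trip between them has length $d_{ij}=c_{ik}+\alpha c_{km}+c_{mj}$. The *value* of a solution is $\max_{i,j}d_{ij}$. As in [5,8], the case $i=j$ is included.

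The *radius* $r_k$ is the largest distance from hub $k$ to a node allocated to it. The value then equals

$$\max_{k,m\in\mathcal H}\,(r_k+\alpha c_{km}+r_m).\tag{1}$$

HCoP asks for the least number $c^*(\beta)$ of hubs in a solution of value at most $\beta$. USApHCP minimizes the value for given $|\mathcal H|=p$, and the *allocation problem* minimizes it for given $\mathcal H$.

If $i$ is allocated to $k$, the triangle inequality gives

$$d_{ij}\ge c_{ik}+\alpha c_{kj}\qquad\text{for all }j\in V.\tag{2}$$

Hence turning a spoke into a hub never increases the value, and the decision versions of HCoP and USApHCP coincide. As noted in [8], HCoP is feasible exactly when $\beta\ge\alpha\max c_{ij}$, and one hub suffices when $\beta\ge2\max c_{ij}$.

### 2.2 A depth formulation

Let $\alpha>0$ and put $b=\beta/\alpha$. We call $B(k,r_k/\alpha)$ the *halo* of hub $k$. By (1), the value of a solution is $\alpha$ times the diameter of the union of its halos.

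For a compact convex set $C$ and $x\in C$, the *depth* $\delta_C(x)$ is the largest $r$ with $B(x,r)\subseteq C$. This function is concave and 1-Lipschitz on $C$.

**Proposition 1** *A set $\mathcal H\subseteq V$ is the hub set of a solution of value at most $\beta$ if and only if there is a compact convex set $C\supseteq V$ of diameter at most $b$ such that*

$$\text{every } i\in V \text{ has some } k\in\mathcal H \text{ with } \|i-k\|\le\alpha\,\delta_C(k).\tag{3}$$

**PROOF.** Given a solution, take the convex hull of its halos. Conversely, allocate the hubs to themselves and the other nodes according to (3). Then every halo lies in $C$. $\square$

## 3 Structural properties of optimal hub covers

In Sections 3 and 4 let $0<\alpha<1$. Scale the smallest distance to 1 and assume $\alpha\Delta\le\beta\le2\Delta$. Fix a node $v$ and define

$$\mathcal O=\Big\{v+\tfrac b{12}z:\ z\in\mathbb Z^2,\ \|z\|_\infty\le9\Big\},\qquad Q_o=\Big\{o\pm(\tfrac b4,0),\ o\pm(0,\tfrac b4)\Big\},$$

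$$\gamma=\alpha(1-\alpha),\qquad w=(57/\gamma)^2\,\big(2+\log_2(\Delta/\alpha)\big).$$

**Theorem 2** *Let $X$ be the union of the halos of an optimal solution of HCoP. There is a point $o\in\mathcal O$ such that $X\cup Q_o$ has diameter at most $b$ and every ray from $o$ meets at most $w$ halos.*

**PROOF.** Any three points of $X$ lie within $2b/3$ of their centroid. By Helly's theorem, some point lies within $2b/3$ of all of $X$. Round it to the nearest point $o$ of $v+\frac b{12}\mathbb Z^2$. Then $X\subseteq B(o,3b/4)$, and $v\in X$ implies $o\in\mathcal O$.

The set $C=\operatorname{conv}(X\cup Q_o)$ has diameter at most $b$, satisfies (3), and

$$B(o,b/8)\subseteq C\subseteq B(o,3b/4).$$

Write $\delta=\delta_C$, and let a ray from $o$ leave $C$ at $a$. Concavity gives $\delta(x)\ge\|x-a\|/6$ for $x\in[o,a]$. If the halo of $k$ meets the ray at $x$, then $\|x-k\|\le\delta(k)$, so $\delta(x)\le2\delta(k)$. Therefore

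$$\|k-a\|\le13\,\delta(k).\tag{4}$$

We count the hubs satisfying (4). Those of depth less than 1 lie in $B(a,13)$ and have mutual distances at least 1. Comparing areas shows that there are at most $27^2$ of them.

For $\rho\in\{1,2,4,\dots\}$, let $\mathcal H_\rho$ consist of those with depth in $[\rho,2\rho)$. Let $Z$ be the set of nodes $i$ with $\|i-k\|\le\alpha\delta(k)$ for some $k\in\mathcal H_\rho$. These nodes lie in $B(a,28\rho)$ and have depth at least $(1-\alpha)\rho$.

Choose a maximal set $Y\subseteq Z$ with mutual distances greater than $\gamma\rho$. Comparing areas gives $|Y|\le(56/\gamma+1)^2$. Every node of $Z$ lies within $\gamma\rho\le\alpha\delta(y)$ of some $y\in Y$. Thus $(\mathcal H\setminus\mathcal H_\rho)\cup Y$ satisfies (3) with the same $C$. Proposition 1 and optimality give $|\mathcal H_\rho|\le|Y|\le(57/\gamma)^2$.

All depths are at most $b/2\le\Delta/\alpha$, so at most $1+\log_2(\Delta/\alpha)$ values of $\rho$ occur. $\square$

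The proof uses $\alpha>0$, $\alpha<1$, and the freedom to exchange hubs. Section 5 shows that the problem is strongly NP-hard without any one of them.

## 4 A sweep algorithm and its running time

### 4.1 Solving HCoP

A *candidate* is a pair $D=(k,r)$ with $k\in V$, $r\in\{c_{ik}:i\in V\}$ and $2r\le\beta$. It *serves* the nodes in $B(k,r)$ and has halo $B(k,r/\alpha)$. Two candidates $(k,r)$ and $(m,r')$ are *compatible* if $r+\alpha c_{km}+r'\le\beta$. By (1), $c^*(\beta)$ is the least size of a set of pairwise compatible candidates serving all nodes.

The *witnesses* of $D=(k,r)$ are the following points of its halo:

$$W_D=\Big\{k+\frac r\alpha\,\frac{k-m}{\|k-m\|}:\ m\in V\setminus\{k\}\Big\}.$$

Candidates with the same center are always compatible. Candidates with different centers have two witnesses at distance $c_{km}+(r+r')/\alpha$. Hence a set of candidates is pairwise compatible if all their witnesses lie in a set of diameter at most $b$.

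Fix $o\in\mathcal O$ and put $W=V\cup Q_o\cup\bigcup_DW_D$. We use the following notation.

- $R_0,\dots,R_{N-1}$ are the rays from $o$ through the points of $W\setminus\{o\}$, in counterclockwise order, and $R_N=R_0$.
- $\mathcal D_j$ is the set of candidates whose halo meets $R_j$. Each candidate is given one *home ray* containing its center.
- $u_1,\dots,u_T$ are the directions of the lines through two points of $W$, taken with angles in $[0,\pi)$ and sorted by angle.

A *section* is a triple $(j,a,A)$. Here $a$ is a point where $R_j$ meets a line that passes through two points of $W$ and misses $o$. The set $A\subseteq\mathcal D_j$ has at most $w$ elements and satisfies:

(S1) $W_D\cap R_j\subseteq[o,a]$ for every $D\in A$.

(S2) Every node on $R_j$ is served by a member of $A$.

The *weight* of the section is the number of members of $A$ with home ray $R_j$. A section $(j+1,a',A')$ *follows* $(j,a,A)$ *in direction* $u$ if $a'-a$ is a positive multiple of $u$ and

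$$A\cap\mathcal D_{j+1}=A'\cap\mathcal D_j.\tag{5}$$

Define an acyclic digraph whose vertices are the triples $(t,s,s')$, where $1\le t\le T$ and $s,s'$ are sections whose points are at distance at most $b$. An arc performs one of three moves:

- replace $s$ by a section following it in direction $u_t$;
- replace $s'$ by a section following it in direction $-u_t$;
- increase $t$ by one.

The first two moves cost the weight of the new section. The third is free.

**Algorithm SWEEP**

**Input:** Nodes $V$, discount factor $\alpha$, bound $\beta$.

**Output:** An optimal solution of HCoP.

**Steps:**

(1) Build the digraph for every $o\in\mathcal O$ and every choice of the initial ray $R_0$.

(2) For all $0<J<N$ and all sections $s_0,s_J$ with indices $0,J$, find a cheapest path from $(1,s_0,s_J)$ to $(T,s_J,s_N)$. Here $s_N$ is the copy of $s_0$ with index $N$.

(3) Take the cheapest path found. Open the centers of its candidates, and allocate each other node to the center of one of these candidates serving it.

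**Theorem 3** *For fixed $0<\alpha<1$, HCoP in a normed plane can be solved with $n^{O(\log2\Delta)}$ arithmetic operations, comparisons and norm evaluations. Small Euclidean instances can be solved in time $n^{O(\log n)}$.*

**PROOF.** We first show that every path in step (2) yields a feasible set of candidates whose size is the cost of the path.

The path determines sections $s_j=(j,a_j,A_j)$ for $j=0,\dots,N$, each following its predecessor. Put $S=\bigcup_jA_j$. A halo is convex, so the rays meeting it form a cyclic interval. Condition (5) therefore gives $A_j=S\cap\mathcal D_j$ for every $j$. In particular, the path costs $|S|$.

Every node lies on a ray, so $S$ serves all nodes by (S2). Let $C=\operatorname{conv}\{a_0,\dots,a_{N-1}\}$. The rays through $Q_o$ ensure $o\in C$. Every witness lies on a ray, so by (S1) all witnesses of members of $S$ lie in $C$. It remains to bound the diameter of $C$.

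Put $q_0=a_0$. For $1\le t\le T$, let $q_t$ and $q_{T+t}$ be the points of the two sections at the last path vertex with first entry $t$. Then $q_T=a_J$ and $q_{2T}=q_0$. Put $u_{T+t}=-u_t$ and read indices modulo $2T$. The closed polygonal curve $q_0q_1\cdots q_{2T}$ contains every $a_j$, and

$$q_t-q_{t-1}\in\mathbb R_{\ge0}\,u_t,\qquad\|q_t-q_{t+T}\|\le b\qquad\text{for all }t.$$

Let $f$ be a linear functional of dual norm 1. Since the directions are cyclically sorted, there is a $t$ such that $f\le0$ on $u_{t+1},\dots,u_{t+T}$ and $f\ge0$ on the other directions. On the curve, and hence on $C$, the functional $f$ is largest at $q_t$ and smallest at $q_{t+T}$. Thus $f(x-y)\le b$ for all $x,y\in C$. As $f$ was arbitrary, $C$ has diameter at most $b$, and $S$ is pairwise compatible.

Conversely, let $S=\{(k,r_k):k\in\mathcal H\}$ come from an optimal solution, and choose $o$ by Theorem 2. The convex hull of $V$, $Q_o$ and the witnesses of $S$ is a polygon of diameter at most $b$. Its vertices lie in $W$, and $o$ is an interior point.

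Let $R_j$ meet its boundary at $a_j$. By Theorem 2, the triples $(j,a_j,S\cap\mathcal D_j)$ are sections, and they satisfy (5). Number the rays so that $a_0$ is the leftmost of the lowest vertices, and let $a_J$ be the rightmost of the highest vertices. The edge angles increase through $[0,\pi)$ from $a_0$ to $a_J$, and through $[\pi,2\pi)$ from $a_J$ to $a_N$. Merging the two chains by direction gives a path of cost $|S|$.

There are at most $n^2$ candidates, and $|W|=O(n^3)$. Hence there are $n^{O(w)}$ sections, and the algorithm takes $n^{O(w)}$ operations. For rational Euclidean data, each geometric test is a sign test for an expression of bounded size in the input numbers, built from arithmetic operations and square roots. Such a test takes polynomial time. $\square$

### 4.2 Solving USApHCP

Part (b) below combines Theorem 3 with the standard aggregation of nearby nodes (for hub problems, see [7]).

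**Corollary 4** *Fix $0<\alpha<1$ and a normed plane, and let $p$ be part of the input.*

*(a) USApHCP can be solved exactly within the bounds of Theorem 3.*

*(b) For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution can be found with $O(n)+(1/\varepsilon)^{O(\log(1/\varepsilon))}$ operations, counting rounding to an integer as one operation.*

**PROOF.** (a) Apply the binary search of [8] to the sorted list of the at most $n^4$ numbers $c_{ik}+\alpha c_{km}+c_{mj}$.

(b) Let $L$ be the largest distance from one fixed node. Then $V$ has diameter at most $2L$, and the optimal value is at least $\alpha L$. Round the nodes to a grid of mesh $g=\varepsilon\alpha L/12$. Each node moves by at most $g$. The rounded set has $O(\varepsilon^{-2})$ points and spread $O(\varepsilon^{-1})$. Solve it by (a) with at most $p$ hubs.

A solution on $V$ induces one on the rounded set: each grid point follows one of its preimages, chosen to be a hub if possible. Conversely, open one preimage of each grid hub and let every node follow its grid point. Each transfer increases the value by at most $6g$. The total loss is at most $\varepsilon\alpha L$. $\square$

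## 5 Lower bounds

From now on the norm is Euclidean. We use the inequality

$$0\le\|x+v\|-\|x\|-\frac{\langle x,v\rangle}{\|x\|}\le\frac{\|v\|^2}{2\|x\|}\qquad(x\ne0).\tag{6}$$

Moving every node by at most $\varepsilon$ changes the value of every solution by at most $6\varepsilon$. We may therefore construct instances with real coordinates and a gap in value, round them to a grid, and scale to integers. The mesh is taken to be a small constant fraction of the smaller of the gap and the least distance between nodes.

### 5.1 Small instances with $0<\alpha<1$

Let $y(k)$ be the last coordinate of $k\in\mathbb R^d$, and put

$$F(k,i)=\alpha\,y(k)-\|i-k\|.$$

A subset of a finite set $U$ is *$\mu$-dominating* if every $i\in U$ has a member $k$ of the subset with $F(k,i)\ge\mu$.

**Lemma 5** *Let $U\subset B(0,L)$ be finite, with $L\ge1$. Let $0<\mu\le1$ and $b\ge10L^2/(\alpha\mu)$. Put $z=(0,\dots,0,b)$ and $V=U\cup\{z\}$.*

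*(a) A $\mu$-dominating set of size $p$ gives a solution with $p+1$ hubs and value at most $\alpha b-\mu/2$.*

*(b) A solution with at most $p+1$ hubs and value at most $\alpha b$ gives a $0$-dominating set of size at most $p$.*

**PROOF.** If $z$ is a hub and $i$ is allocated to $k\in U$, then (6) gives

$$\alpha b-F(k,i)\le d_{iz}\le\alpha b-F(k,i)+\mu/2.$$

For (a), open $z$ and the dominating set. Hubs may be allocated to themselves, since $F(k,k)\ge F(k',k)$ for all $k'$. Trips within $U$ have length at most $6L\le\alpha b-\mu/2$.

For (b), an allocation between $z$ and $U$ would create a round trip of length at least $2(b-L)>\alpha b$. So $z$ is a hub without spokes, and the lower bound on $d_{iz}$ applies. $\square$

**Proposition 6** *HCoP is strongly NP-hard in the plane for $\alpha=0$, and in $\mathbb R^3$ for every fixed rational $0<\alpha<1$.*

**PROOF.** Domination is NP-hard for finite induced subgraphs of the square grid [3]. After translating components, their coordinates are polynomially bounded. For $\alpha=0$ and $\beta=2$ this problem is HCoP. In $\mathbb R^3$, place the graph at height $6/(5\alpha)$. Then $F(k,i)\ge1/5$ if $i$ and $k$ are equal or adjacent, and $F(k,i)<0$ otherwise. Apply Lemma 5. $\square$

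**Theorem 7** *Fix a rational $0<\alpha<1$ and assume ETH. Neither HCoP nor USApHCP can be solved in time $n^{o(\log n)}$ on small planar instances. Moreover, planar USApHCP has no $(1+\varepsilon)$-approximation in time $n^{O(1)}(1/\varepsilon)^{o(\log(1/\varepsilon))}$.*

**PROOF.** Under ETH, 3-colorability of graphs with $\ell^2$ vertices cannot be decided in time $2^{o(\ell^2)}$ [10]. We pass through the grid tiling problem with inequalities of Marx and Sidiropoulos [15], and encode labels by small displacements as in [14].

*Step 1: a labeled grid.* Let $\ell\ge2$. Split the vertices into $\ell$ groups of size $\ell$, and number the colorings of each group from 1 to $M=3^\ell$. Colorings $s$ of group $i$ and $t$ of group $j$ are *consistent* if together they properly color the union of the groups. For $i=j$ this includes $s=t$.

Take a $K\times K$ grid with $K=2\ell$, numbered from the bottom left. Rows $i,\ell+i$ and columns $i,\ell+i$ belong to group $i$. The first $\ell$ rows and the last $\ell$ columns have sign $+$, and the others have sign $-$.

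A crossing admits the labels $(\pm s,\pm t)$, where $s,t$ are consistent colorings of the groups of its row and column, taken with the signs of that row and column. We may assume that every crossing admits a label. A labeling is *monotone* if first components do not increase to the right and second components do not increase upward.

A 3-coloring gives a monotone labeling. Conversely, take a monotone labeling and walk counterclockwise around the rectangle formed by the four lines of group $i$. The coloring number of group $i$ does not increase along a side, and it is preserved at the corners. So it is constant. For $i<j$, the two rectangles meet in row $j$ and column $\ell+i$. The constants are therefore pairwise consistent and define a 3-coloring.

*Step 2: sites.* Put $h=\alpha\sqrt{1-\alpha^2}$ and $\lambda=(1+\alpha)/(1-\alpha)$, and let $P\ge2$ be the numerator of $\lambda$. Draw row $j$ at height $\lambda^j$ and column $i$ at abscissa $2hiP^K$.

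On row $j$, put a *block* at every multiple of $2h\lambda^j$ from the first column to the last. Every crossing is a block, since $P^K/\lambda^j$ is an integer. Put a *horizontal link* midway between consecutive blocks of row $j$, lowered to height $(1-\alpha^2)\lambda^j$. On each column, put a *vertical link* between rows $j$ and $j+1$, at height $(1+\alpha)\lambda^j=(1-\alpha)\lambda^{j+1}$.

The blocks and links are the vertices and edges of a subdivided grid $\Gamma$. If block $q$ is an end of link $d$, then $F(q,d)=0$. We claim that $F(q,d)\le-g$ for every other block or link $q\ne d$, where $g>0$ depends only on $\alpha$.

Let $q$ belong to row $j$, or be a vertical link just above it, and divide all lengths by $\lambda^j\ge1$. Link heights then belong to the alternately horizontal and vertical sequence

$$\dots<(1-\alpha)^2<1-\alpha<1-\alpha^2<1+\alpha<(1+\alpha)^2<\dots$$

A link whose height lies outside the range of heights of the disk $B(q,\alpha y(q))$ misses this disk by a constant. The remaining links are handled as follows.

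- If $q$ is a block, the radius is $\alpha$ and the range is $[1-\alpha,1+\alpha]$. Non-incident links in this range have squared distance at least $\alpha^2+4h^2$ (vertical) or $\alpha^4+9h^2=\alpha^2+8h^2$ (horizontal).
- If $q$ is a horizontal link, the radius is $\alpha(1-\alpha^2)<h$, and the range lies strictly between $(1-\alpha)^2$ and $(1+\alpha)^2$. All other links in it have horizontal offset at least $h$.
- If $q$ is a vertical link, the radius is $\alpha(1+\alpha)$ and the range is $[1-\alpha^2,(1+\alpha)^2]$. Horizontal links occur only at the two extreme heights, with offset at least $h$. Other vertical links have offset at least $2h\lambda=2\alpha(1+\alpha)\sqrt\lambda$.

This proves the claim.

*Step 3: nodes.* A block that is not a crossing admits all labels $(\xi,0)$ with $\xi\in\{-M,\dots,M\}$. Put $\Lambda=2M\lambda^K$ and $\theta=\kappa/\Lambda^2$, where $\kappa>0$ is a small constant. Replace

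- each block $q$ by the nodes $q+\theta\,(\xi,\ y(q)\zeta)$, one for each admitted label $(\xi,\zeta)$;
- each horizontal link $d$ by the nodes $d+\theta\,(\tau,0)$;
- each vertical link $d$ by the nodes $d+\theta\,(0,\ y(d)\tau)$.

Here $\tau$ runs through $-M-\frac12,-M+\frac12,\dots,M+\frac12$. Let $U$ be the resulting set. Every displacement has length at most $\theta\Lambda$.

Let $q$ be an end of $d$, and put $e=(d-q)/\|d-q\|$. By (6), $F(q+v,d+v')$ differs from $\alpha y(v)+\langle e,v-v'\rangle$ by at most $2\kappa\theta/\alpha$. This linear term takes the following values.

| $q$ is the | $e$ | linear term |
|---|---|---|
| left end | $(\sqrt{1-\alpha^2},-\alpha)$ | $\theta\sqrt{1-\alpha^2}\,(\xi-\tau)$ |
| right end | $(-\sqrt{1-\alpha^2},-\alpha)$ | $\theta\sqrt{1-\alpha^2}\,(\tau-\xi)$ |
| lower end | $(0,1)$ | $\theta\,y(d)\,(\zeta-\tau)$ |
| upper end | $(0,-1)$ | $\theta\,y(d)\,(\tau-\zeta)$ |

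Put $\mu=\theta\sqrt{1-\alpha^2}/4$. Each linear term has absolute value at least $2\mu$. For small $\kappa$, the following statements hold even after rounding to a grid of mesh $\Theta(\mu)$. For the pairs in the table, $F$ has the sign of the linear term and $|F|\ge\mu$. Within a block, $F\ge\mu$. For nodes of the pairs covered by the claim, $F<0$.

Consequently, one node from each end of a link together dominate the whole link if and only if their labels are monotone along it. Also, the nodes of one end alone never dominate the whole link.

*Step 4: equivalence.* Let $p$ be the number of blocks. A monotone labeling extends along the rows to all blocks and gives a $\mu$-dominating set of size $p$.

Conversely, take a $0$-dominating set of size at most $p$, and let $E$ be the set of blocks containing none of its nodes. By Step 3, every link incident with $E$ contains one of its nodes. The number of such links is half the sum of the degrees in $E$, plus half the number of edges leaving $E$.

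The graph $\Gamma$ is connected, has minimum degree 2, and is not a cycle. So this number exceeds $|E|$ whenever $E\neq\emptyset$, and the dominating set would have more than $p$ nodes. Hence $E=\emptyset$, and the set consists of exactly one node from each block. Their labels are monotone.

Now apply Lemma 5. We have $n=2^{\Theta(\ell)}$, since row 1 alone has at least $2^{K-1}$ blocks. The integer coordinates, the construction time and the reciprocal of $\varepsilon=\mu/(2\alpha b)$ are all $2^{O(\ell)}$. Any algorithm excluded by the theorem would thus decide 3-colorability in time $2^{o(\ell^2)}$. $\square$

### 5.2 Prescribed hubs and large coordinates

The next reduction represents opposite literals by opposite directions. A similar idea underlies the hardness of minimum diameter color-spanning sets [6].

**Theorem 8** *Fix a rational $0<\alpha<1$. In the Euclidean plane:*

*(a) The allocation problem is strongly NP-hard.*

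*(b) With coordinates in binary, HCoP is APX-hard. Under ETH it has no algorithm with running time $2^{o(n)}$ times a polynomial in the input length.*

**PROOF.** Consider a formula with $N$ variables and $m$ clauses of at most three literals, in which every variable occurs. Assume that each clause $q$ is entirely positive ($\sigma_q=1$) or entirely negative ($\sigma_q=-1$). Any 3-CNF formula can be brought into this form with linear growth: replace $\neg x$ by a new variable $x'$, and add $x\vee x'$ and $\neg x\vee\neg x'$.

Let $\omega>0$ and $t_1,\dots,t_m\in[2\omega,1/8]$ satisfy $|t_q-t_{q'}|\ge2\omega$ for $q\ne q'$. These numbers are specified below. With $h=\alpha\sqrt{1-\alpha^2}$, put

$$\nu=h^2\omega^2/4,\qquad\varphi=\nu/N,\qquad u_j=(\cos j\varphi,\sin j\varphi)\quad(0\le j\le N).$$

Create two *anchors* $\pm(1-\nu)u_0$ and the *clause nodes* $z_q=\sigma_q\big(1-(1-\alpha^2)t_q,\ ht_q\big)$. Expanding the square gives

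$$\|\sigma_q(1-t)u_0-z_q\|^2=\alpha^2t^2+(1-\alpha^2)(t-t_q)^2.\tag{7}$$

In particular, $\|z_q\|\le1-(1-\alpha)t_q\le1-\nu$. For $0\le t\le1/4$ and $|t-t_q|\ge\omega$, the distance in (7) is at least $\alpha t+4\nu$. Since $\|u_j-u_0\|\le\nu$, such $t$ satisfy

$$\|\sigma_q(1-t)u_j-z_q\|\ge\alpha t+3\nu.\tag{8}$$

At $t=t_q$ the left side of (8) is at most $\alpha t_q$. This follows from (7), because $j\varphi\le\nu\le ht_q$ does not exceed the polar angle of $\sigma_qz_q$. Hence, for each variable $j$ of clause $q$, there is a $t_{qj}\in[t_q,t_q+\omega]$ such that

$$k_{qj}=\sigma_q(1-t_{qj})u_j\qquad\text{satisfies}\qquad\|k_{qj}-z_q\|=\alpha t_{qj}.$$

These *literal nodes* complete the instance. Put $\eta=\alpha\varphi^2/11$. We prove two facts.

*(A) In a solution of value less than $2\alpha$, no $z_q$ is allocated to a literal node of another clause. The clauses whose node is allocated to a literal node can be satisfied simultaneously.*

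Let $e(k)$ be 1 minus the absolute value of the first coordinate of $k$. If $i$ is allocated to $k$, then (2), applied to the opposite anchor, gives

$$\|i-k\|\le\alpha e(k)+\nu.\tag{9}$$

Thus $k_{qj}$ has radius at most $\alpha t_{qj}+2\nu$. By (8) it reaches no other clause node of the same sign, and those of the opposite sign are at distance more than 1.

Suppose a positive and a negative clause both use their literal nodes for variable $j$, with parameters $t$ and $t'$. The trip between the clause nodes then has length $\alpha t+\alpha(2-t-t')+\alpha t'=2\alpha$, which is excluded. This proves (A).

*(B) Fix a truth assignment. Suppose every hub either has its halo in $B(0,1-\nu)$, or is a node $k_{qj}$ of a true literal with radius at most $\alpha t_{qj}$. Then the value is at most $2\alpha-\eta$.*

All halos lie in the unit disk. A pair involving a hub of the first kind contributes at most $\alpha(2-\nu)$ to (1). Two hubs of the second kind with the same sign contribute at most $\alpha$.

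Two such hubs $k,k'$ with opposite signs belong to different variables. Their norms are at least $3/4$, and $1-\cos\varphi\ge\varphi^2/3$. The law of cosines gives $\|k-k'\|\le\|k\|+\|k'\|-\varphi^2/11$. This proves (B).

We use $\beta=2\alpha-\eta/2$, which leaves room for rounding.

For (a), take $t_q=q/(8m)$ and $\omega=1/(16m)$, and prescribe the anchors and all literal nodes as hubs. By (9), the anchors receive no spokes. By (A) and (B), value at most $\beta$ is attainable if and only if the formula is satisfiable. Since $1/\eta$ is polynomial, the instance is small.

For (b), take $t_q=\kappa^q$ and $\omega=\kappa^{m+1}$, with a sufficiently small rational $\kappa$ depending only on $\alpha$. Call $z_q$ together with its literal nodes a *gadget*. On this gadget, $(1-\alpha^2)t_q\le e\le2t_q$, while $e=\nu\le\omega$ on the anchors.

Consider a solution of value less than $2\alpha$. Since $|e(i)-e(k)|\le\|i-k\|$, inequality (9) forces both anchors to be hubs and keeps all other allocations within gadgets. Moreover, $z_q$ cannot receive a literal node, because $\alpha(1-\alpha^2)t_q+\nu<\alpha t_q$. By (A), the clauses whose gadgets have only one hub can be satisfied simultaneously.

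Conversely, fix an assignment and open both anchors. Literal nodes of one gadget are within $2\omega$ of each other. For a satisfied clause, open one true literal node and allocate the gadget to it. For an unsatisfied clause, open $z_q$ and one literal node, which receives the other literal nodes. For $\kappa\le\alpha/3$, (B) applies. Therefore

$$c^*(\beta)=2m+2-s^*,$$

where $s^*$ is the largest number of simultaneously satisfiable clauses. The instance has $O(m)$ nodes with $O(m)$-bit coordinates. The ETH bound follows from the sparsification lemma [10].

Finally, encode each edge $xy$ of a graph with $E$ edges by $x\vee y$ and $\neg x\vee\neg y$. Then $c^*(\beta)=3E+2-\operatorname{maxcut}$. Since $\operatorname{maxcut}\ge E/2$, APX-hardness follows from that of Max Cut [9]. $\square$

### 5.3 The undiscounted case

We first prove the hardness of an auxiliary problem. A *wedge* $(\sigma,X,\lambda)$ has a side $\sigma=\pm1$, an apex $X$, a slope $\lambda\ge1/2$, and the function $f(x)=\lambda|x-X|$.

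A *wedge system* consists of finitely many wedges, no two with the same side and apex, and finitely many *tests* $(\sigma,x)$. The *level* of a test is the least value at $x$ of a wedge on side $\sigma$. The wedges on that side attaining it *support* the test. The system is *solvable* if some set of wedges with pairwise distinct apexes contains a supporting wedge for every test.

Call a rational number *short* if its numerator and denominator are polynomially bounded in the size of the system. A nonzero number obtained from short numbers by boundedly many arithmetic operations is at least inverse polynomial in absolute value.

**Lemma 9** *Solvability is NP-hard for systems with short data, apexes and tests in $[-\frac1{100},\frac1{100}]$, and levels in $(0,\frac1{10}]$.*

**PROOF.** We reduce from planar monotone 3-SAT, which is NP-hard by [4]. Here the variables $1,\dots,N$ lie on a line, and each clause has at most three literals, all of one sign. The positive clauses are drawn above the line and the negative ones below it, rectilinearly and without crossings. After unit propagation, every clause has two or three variables.

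Sort the positive clauses $C_0,C_1,\dots$ by their distance from the line. Then no clause uses a variable lying strictly between the extreme variables of an earlier clause. Put $I_0=\{1,\dots,N\}$. Obtain $I_{r+1}$ from $I_r$ by deleting the variables strictly between the extreme variables of $C_r$.

Let $m$ be the total number of clauses, $\theta=1/(100mN^3)$, and $X_{r,i}=r^2+(-1)^ri\theta$. For each $C_r$ we build a *stage* on side $(-1)^r$. Write $G=2r+1$ and $a_i=(-1)^ri\theta/G$.

For each $i\in I_{r+1}$, create a *flat* wedge $f_i$ with apex $X_{r,i}$ and slope $1+a_i+\frac32a_i^2$. Expanding gives

$$f_i(X_{r+1,j})/G=1-a_j-\tfrac12a_j^2+\tfrac12(a_i-a_j)^2-\tfrac32a_i^2(a_i+a_j).$$

The last term has absolute value at most $3(N\theta/G)^3<\frac14(\theta/G)^2$. So, for $j\in I_{r+1}$, the wedge $f_j$ is the unique lowest of these wedges at $X_{r+1,j}$.

The extreme variables $i<l$ of $C_r$ are consecutive in $I_{r+1}$. Their wedges cross at a point $x^*$ strictly between $X_{r+1,i}$ and $X_{r+1,l}$. Put a test at $x^*$. Every other $f_j$ is higher there. For $j<i$, the difference $f_j-f_i$ is affine to the right of the apexes, negative at $X_{r+1,j}$ and positive at $X_{r+1,i}$. The case $j>l$ is symmetric.

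If $C_r$ has a middle variable $j$, add a flat wedge for $j$ with apex $X_{r,j}$ that passes through this crossing. Its slope lies strictly between those of $f_i$ and $f_l$. So it exceeds $\min(f_i,f_l)$ at all other points to the right of the apexes.

Finally, for each $j\in I_{r+1}$, create a *steep* wedge with apex $X_{r+1,j}$ and a large slope $\Lambda$. Put a test where its right branch meets $f_j$. This test lies within $O(m/\Lambda)$ of $X_{r+1,j}$.

Treat the negative clauses in the same way with $-\theta$ in place of $\theta$, then reflect $x\mapsto-x$ and exchange the sides. In both halves, the flat wedges of stage 0 have apexes $i\theta$.

The tests of stage $r$ lie at distance $G$ from its flat apexes, and at distance at least $G+1$ from all other flat apexes on that side, up to errors of $3N\theta$. All flat slopes are within $2N\theta$ of 1. Hence flat wedges of other stages support none of these tests. All strict inequalities above have inverse polynomial margins. So, for a polynomially large $\Lambda$, each test is supported exactly by the two or three wedges constructed to meet there.

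Suppose the system is solvable. If the flat wedge of $j$ in a stage $r\ge1$ is selected, the steep wedge with the same apex is not. Then the flat wedge of $j$ in stage $r-1$ is selected, and by induction so is the one in stage 0. The two stage-0 flat wedges of $j$ cannot both be selected. Setting $j$ true exactly when its positive one is selected therefore satisfies all clauses.

Conversely, take a satisfying assignment. In the positive half, select the flat wedges of true variables and the steep wedges of false variables. Do the opposite in the negative half. This solves the system. Scaling all abscissae by a common short factor gives the stated ranges. $\square$

**Theorem 10** *Let $\alpha=1$. For every $0<\vartheta<1$, it is NP-hard to approximate HCoP within $n^{1-\vartheta}$ on small feasible instances in the Euclidean plane.*

**PROOF.** Take a system from Lemma 9. Let $u(x)=(1-x^2,2x)/(1+x^2)$. This is a unit vector, and

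$$1-\langle u(x),u(X)\rangle=\frac{2(x-X)^2}{(1+x^2)(1+X^2)}.\tag{10}$$

With parameters $R,g,\tau,\varepsilon$ fixed below, create the following nodes.

- For each wedge $(\sigma,X,\lambda)$, create a *wedge node* $\sigma\varepsilon\lambda^2(1+X^2)u(X)$ and an anchor $-\sigma(1-\varepsilon g)u(X)$.
- For each test $(\sigma,x)$ of level $s$, create an anchor $-\sigma(1-\varepsilon g)u(x)$ and a *group* of $R$ nodes
$$\sigma\Big(1-\frac{2\varepsilon s^2}{1+x^2}\Big)u(x+l\tau),\qquad l=1,\dots,R.$$

Let $p$ be the number of wedge nodes and anchors. For a group node $i$ and a wedge node $k$, put $E(i,k)=\|i-k\|+\|k\|-1$.

If the wedge and the test have opposite sides, then (6) gives $E(i,k)\ge\varepsilon(\lambda^2-2s^2)\ge\varepsilon/5$. If they have the same side, then (6) and (10) give

$$\Big|E(i,k)-\frac{2\varepsilon\,(f(x)^2-s^2)}{1+x^2}\Big|\le\Pi\varepsilon(R\tau+\varepsilon).$$

Here $\Pi\ge1$ is polynomial in the size of the system and independent of the parameters. We take $\Pi$ so large that wedge nodes have norm at most $\Pi\varepsilon$ and all other nodes have norm at least $1-\Pi\varepsilon$.

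Choose a sufficiently small inverse polynomial $g\le1/10$, depending only on the system. Put $\tau=g/(100\Pi R^2)$ and $\varepsilon=\tau/(100\Pi)$. Since the data are short, we obtain:

(i) $|E(i,k)|\le\varepsilon g/10$ if the wedge supports the test, and $E(i,k)\ge\varepsilon g$ otherwise.

(ii) Distinct wedge nodes with the same apex satisfy $\|k-k'\|=\|k\|+\|k'\|$. All other pairs, including $k=k'$, satisfy $\|k-k'\|\le\|k\|+\|k'\|-\varepsilon g$.

(iii) All nodes have norm at most $1-\varepsilon g$.

Put $\beta=2-\varepsilon g/2$. The instance is feasible by (iii).

If the system is solvable, open all wedge nodes and anchors, and allocate each group to a selected supporting wedge. By (i)–(iii), this solution has $p$ hubs and value at most $2-\frac45\varepsilon g$.

Conversely, consider a solution with fewer than $R$ hubs and value less than $2-\frac15\varepsilon g$. Suppose a group node $i$ is allocated to a hub $q$ that is not a wedge node. Put $t=\|i-q\|$, and let $z$ be the anchor of the test of $i$.

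The round trip gives $t\le1$, and (2) gives $\|q-z\|\le2-t$. Also $\|q+z\|\le t+\|i+z\|\le t+3R\tau$. By the parallelogram law,

$$(2-t)^2+(t+3R\tau)^2\ge2\|q\|^2+2\|z\|^2\ge4-8\Pi\varepsilon.$$

It follows that

$$t\le t\,(4-2t-6R\tau)\le8\Pi\varepsilon+9R^2\tau^2<\tau/5.$$

Nodes of one group are at least $\tau$ apart, so $q$ receives at most one of them. As there are fewer than $R$ hubs, every group has a node $i$ allocated to a wedge node $k$. Select these wedges.

By (2), the trip from $i$ to the anchor of $k$ has length at least $2+E(i,k)-\varepsilon g$. By (i), the wedge therefore supports the test. If two selected wedges had the same apex, (i) and (ii) would give a trip of length at least $2-\frac15\varepsilon g$. Hence the system is solvable.

After rounding, it is thus NP-hard to distinguish $c^*(\beta)\le p$ from $c^*(\beta)\ge R$. We have $n\le p(R+1)$. Taking $R$ to be a sufficiently large fixed power of $p$ gives $R/p>n^{1-\vartheta}$, and the coordinates remain polynomially bounded. $\square$

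Theorem 3, Proposition 6 and Theorem 10 together classify the discount factors.

**Corollary 11** *Assume that some problem in NP has no quasi-polynomial algorithm. For fixed rational $\alpha\in[0,1]$, HCoP and USApHCP in the Euclidean plane are strongly NP-hard if and only if $\alpha\in\{0,1\}$.*

## 6 Conclusion and Outlook

For a fixed discount factor strictly between 0 and 1, an optimal planar hub cover has a central point from which every ray meets only $O(\log2\Delta)$ halos. This gives exact algorithms for HCoP and USApHCP, and an approximation scheme for USApHCP. Under ETH, the order of their exponents cannot be improved in the Euclidean plane. Removing the discount, prescribing the hubs, adding a dimension, or allowing exponentially large coordinates each leads to NP-hardness.

The constant in $w$ is far too large for Algorithm SWEEP to be practical, and we make no computational claims. It would be useful to know whether the exchange argument of Theorem 2 yields effective optimality cuts for the formulations in [8]. The correct dependence of the exponent on $\alpha$ also remains open, as does the need for the spread bound under rectilinear distances.

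## References

[1] Campbell JF. Integer programming formulations of discrete hub location problems. European Journal of Operational Research, 72:387–405, 1994.

[2] Campbell AM, Lowe TJ and Zhang L. The p-hub center allocation problem. European Journal of Operational Research, 176:819–835, 2007.

[3] Clark BN, Colbourn CJ and Johnson DS. Unit disk graphs. Discrete Mathematics, 86:165–177, 1990.

[4] de Berg M and Khosravi A. Optimal binary space partitions for segments in the plane. International Journal of Computational Geometry and Applications, 22:187–205, 2012.

[5] Ernst AT, Hamacher HW, Jiang H, Krishnamoorthy M and Woeginger G. Uncapacitated single and multiple allocation p-hub center problems. Computers & Operations Research, 36:2230–2241, 2009.

[6] Fleischer R and Xu X. Computing minimum diameter color-spanning sets is hard. Information Processing Letters, 111:1054–1056, 2011.

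[7] Gavriliouk EO. Aggregation in hub location problems. Computers & Operations Research, 36:3136–3142, 2009.

[8] Hamacher HW and Meyer T. Hub cover and hub center problems. Working paper, Department of Mathematics, University of Kaiserslautern, 2006.

[9] Håstad J. Some optimal inapproximability results. Journal of the ACM, 48:798–859, 2001.

[10] Impagliazzo R, Paturi R and Zane F. Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 63:512–530, 2001.

[11] Jaehn F and Jost N. Approximation guarantees for hub covering problems. arXiv:2503.02566.

[12] Kara BY and Tansel BC. On the single-assignment p-hub center problem. European Journal of Operational Research, 125:648–655, 2000.

[13] Kisfaludi-Bak S. Hyperbolic intersection graphs and (quasi)-polynomial time. Proceedings of SODA, 2020. arXiv:1812.03960.

[14] Marx D. Parameterized complexity of independence and domination on geometric graphs. Proceedings of IWPEC, 2006.

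[15] Marx D and Sidiropoulos A. The limited blessing of low dimensionality: when 1−1/d is the best possible exponent for d-dimensional geometric problems. Proceedings of SoCG, 2014.

[16] Meier JF and Clausen U. Solving single allocation hub location problems on Euclidean data. Transportation Science, 52:1141–1155, 2018.

[17] Picarella G, van Kreveld M, Staals F and de Vries S. Computing largest subsets of points whose convex hulls have bounded area and diameter. arXiv:2507.04933, 2025.
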